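# Online Learning of Density Matrices under Changing Packing and Covering Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Metrics, kernels and quantum states are positive semidefinite matrices learned from constraints, and in a changing environment every revision of the matrix has a cost. We study the problem of keeping an $n\times n$ density matrix feasible, up to relative error $\epsilon$, for a changing set of packing and covering constraints. The total movement in trace norm is compared with that of the best feasible sequence in hindsight. For diagonal matrices, a competitive ratio of $O(\epsilon^{-1}\log(n/\epsilon))$ is known, regardless of the size of the coefficients. We determine what happens for general matrices.

In the first part, the constraint matrices have operator norm, or *width*, at most $\beta$. We prove that the optimal competitive ratio is
$$\Theta\Big(\frac{\sqrt\beta}{\epsilon}\cdot\frac{\log n}{\log\beta}\Big)$$
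for all $\beta\ge4$, $\epsilon\le1/4$ and $n\ge\beta\epsilon^{-8}$. The upper bound is deterministic, and the lower bound holds for randomized algorithms. Without a width bound the ratio is $\Omega(\sqrt n)$, so the diagonal guarantee does not extend to matrices.

In the second part, we show that only the packing constraints cause this loss. Covering constraints of arbitrary width cost only additional logarithmic factors. In particular, covering semidefinite programs can be maintained under insertions and deletions with competitive ratio $O(\epsilon^{-1}\log^3(n/\epsilon))$.

## 1 Introduction

### 1.1 Why Semidefinite Constraints?

Many learning problems ask for a matrix $W\succeq0$ that satisfies *covering* constraints $\mathrm{Tr}(CW)\ge1$ and *packing* constraints $\mathrm{Tr}(PW)\le1$, where $C,P\succeq0$. In metric and kernel learning [11, 19], a dissimilar pair of examples gives a covering constraint, and a similar pair gives a packing constraint. In the learning of quantum states [1], an observed outcome probability gives one constraint of each kind.

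When the environment changes, constraints arrive and expire. We would like to keep the model nearly feasible while changing it little more than necessary. The standard measure for this is the *competitive ratio*, which compares the learner's total movement with the least movement of a feasible sequence chosen in hindsight.

### 1.2 Motivation

For vectors, Bhattacharya, Buchbinder, Levin and Saranurak [5] obtained the ratio $O(\epsilon^{-1}\log(n/\epsilon))$, with no dependence on the width. There are two reasons to expect the same for matrices. Regret bounds for multiplicative updates often carry over to density matrices unchanged [14, 20]. Also, offline packing and covering semidefinite programs have width-independent solvers [2, 16].

However, the only competitive guarantee we know of for the matrix problem is the general one for convex bodies [18], which is $n^2$ here. This leaves open whether a polylogarithmic ratio is possible and, if not, what the correct ratio is. Our results are as follows.

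1. For width $\beta$, a deterministic algorithm has ratio $O\big(\frac{\sqrt\beta}{\epsilon\log\beta}\log\frac{n\beta}{\epsilon}\big)$ (Theorem 1).
2. This is optimal up to an absolute constant when $n\ge\beta\epsilon^{-8}$ (Theorem 2). For unbounded packing width, the ratio is $\Omega(\sqrt n)$ (Proposition 1).
3. If only the packing width is bounded by $\beta$, the ratio is still $\sqrt\beta/\epsilon$ up to logarithmic factors (Theorem 3). For covering programs it is polylogarithmic in $n$ (Corollary 3).

### 1.3 Organization

Section 2 reviews related work, and Section 3 states the problem. Sections 4, 5 and 6 prove the three results in order. Section 7 compares them with earlier bounds.

### 1.4 Notation

Matrices are real symmetric or complex Hermitian, and all results hold in both cases. We write $\langle A,B\rangle=\mathrm{Tr}(AB)$. The trace, Frobenius and operator norms are $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|$. The set of density matrices is $\mathcal D_n=\{W\succeq0:\mathrm{Tr}\,W=1\}$. Scalar functions act on matrices through their eigenvalues.

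## 2 Related Work

**Convex body chasing.** Friedman and Linial [13] introduced the problem of following a sequence of convex sets with small movement. They proved a lower bound of $\sqrt d$ in $d$-dimensional Euclidean space. Ratios linear in $d$ were obtained in [4, 18], and the result of [18] holds in every norm. In machine learning, the problem is studied as smoothed online convex optimization [9]. The work closest to ours is [5], which uses information projections to get a logarithmic ratio for packing and covering polytopes in $\ell_1$.

**Fixed share.** Herbster and Warmuth [15] proposed mixing the weights with the uniform distribution in order to track a changing comparator. Bounds in terms of the comparator's total variation appear in [8]. The use of such updates in competitive analysis goes back to [6, 7].

For density matrices, the multiplicative update is due to [19]. Yuan and Lamperski [22] (see also [21, Chapter 4]) combined it with a fixed-share step to bound the adaptive regret of online PCA and variance minimization. We use their combined update as a subroutine. Regret against comparators that drift in trace norm is studied in [10]. These results for matrices do not charge the learner for its own movement.

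**Positive semidefinite programs.** The solvers of [2, 16] treat one fixed program. The online model of [12] has a vector variable that can only increase. In our problem the variable is a matrix, and constraints can also disappear.

## 3 Problem Formulation

At each time $t=1,\dots,T$, the learner receives two families $\mathcal C_t,\mathcal P_t$ of positive semidefinite matrices. For $\epsilon\ge0$ define
$$K_t^\epsilon=\{W\in\mathcal D_n:\ \langle C,W\rangle\ge1-\epsilon\ \ \forall C\in\mathcal C_t,\quad \langle P,W\rangle\le1+\epsilon\ \ \forall P\in\mathcal P_t\}.$$
The *request* $K_t=K_t^0$ is assumed to be nonempty. The learner must output $W_t\in K_t^\epsilon$. With $W_0=U_0=I/n$, the online and offline costs are
$$\mathrm{ALG}=\sum_{t=1}^T\|W_t-W_{t-1}\|_1,\qquad \mathrm{OPT}=\min_{U_t\in K_t}\sum_{t=1}^T\|U_t-U_{t-1}\|_1 .$$
An algorithm is *$\rho$-competitive* if $\mathbb E[\mathrm{ALG}]\le\rho\,\mathrm{OPT}+b$ for every fixed request sequence, where $b$ does not depend on the sequence. Throughout, $U_1,\dots,U_T$ is an optimal offline sequence.

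The *covering width* is the supremum of $\|C\|$, and the *packing width* is the supremum of $\|P\|$. The *width* is the larger of the two. For example, matching a measurement probability of at least $1/\beta$ to relative error $\epsilon$ is a request of width at most $\beta$.

The unit trace is only a normalization. A variable $Y\succeq0$ with $\mathrm{Tr}\,Y\le R$ corresponds to $\mathrm{diag}(Y/R,\,1-\mathrm{Tr}\,Y/R)\in\mathcal D_{n+1}$. This multiplies the width by $R$ and loses at most a factor of two in the ratio.

## 4 Algorithm for Bounded Width

Fix $\alpha\in(0,1/2]$. For a positive definite $W\in\mathcal D_n$, a matrix $0\preceq A\preceq I$ and a number $|\theta|\le1/2$, the multiplicative update with fixed share [19, 22] is
$$V=\frac{\exp(\ln W+\theta A)}{\mathrm{Tr}\exp(\ln W+\theta A)},\qquad \mathrm{Step}(W,A,\theta)=(1-\alpha)V+\frac\alpha nI. \tag{1}$$

> **Algorithm 1**
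>
> Set $\eta=\epsilon/4$, $\alpha=\epsilon^2/(48\beta)$ and $W=I/n$. For $t=1,\dots,T$:
>
> 1. While $W\notin K_t^\epsilon$, choose a violated constraint.
>    - If it is $\langle C,W\rangle<1-\epsilon$, set $W\leftarrow\mathrm{Step}(W,C/\beta,\eta)$.
>    - If it is $\langle P,W\rangle>1+\epsilon$, set $W\leftarrow\mathrm{Step}(W,P/\beta,-\eta)$.
> 2. Output $W_t=W$.

**Theorem 1.** *Let $\beta\ge2$, $\epsilon\in(0,1/2]$ and $\Lambda=\ln(48n\beta/\epsilon^2)$. On requests of width at most $\beta$, Algorithm 1 makes at most $16\beta\Lambda/\epsilon^2$ steps per request, and*
$$\mathrm{ALG}\le\frac{40\sqrt\beta}{\epsilon\ln\beta}\,\Lambda\cdot\mathrm{OPT}.$$

We first note one consequence. If additive accuracy is enough, the requests can be arbitrary convex sets.

**Corollary 1.** *For any sequence of nonempty closed convex sets $K_t\subseteq\mathcal D_n$, one can keep $W_t$ within $\|\cdot\|_1$-distance $4\epsilon$ of $K_t$ with competitive ratio $O(\epsilon^{-1}\log(n/\epsilon))$.*

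*Proof.* For $0\preceq A\preceq I$, let $b_A=\max_{U\in K_t}\langle A,U\rangle\in[0,1]$. By the minimax theorem, the distance from $W$ to $K_t$ equals $2\max_A(\langle A,W\rangle-b_A)$. So $K_t$ is described by the packing matrices $(I+A)/(1+b_A)$, which have width at most 2. Every $W\in K_t^\epsilon$ satisfies $\langle A,W\rangle-b_A\le2\epsilon$ for all $A$. ∎

The proof of the theorem uses four lemmas. The first two follow the standard analyses of [8, 19, 22].

**Lemma 1.** *Let $W'=\mathrm{Step}(W,A,\theta)$ and $a=\langle A,W\rangle$. For every $U\in\mathcal D_n$,*
$$\langle U,\ln W'-\ln W\rangle\ge\theta\langle A,U-W\rangle-\theta^2a-2\alpha .$$

*Proof.* By convexity, $e^{\theta A}\preceq I+(e^\theta-1)A$. Together with the Golden–Thompson inequality $\mathrm{Tr}\,e^{F+G}\le\mathrm{Tr}(e^Fe^G)$, this gives
$$\ln\mathrm{Tr}\exp(\ln W+\theta A)\le(e^\theta-1)a\le(\theta+\theta^2)a .$$
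Hence $\ln V-\ln W\succeq\theta A-(\theta+\theta^2)aI$. The matrices $W'$ and $V$ commute, and $W'\succeq(1-\alpha)V$. So $\ln W'\succeq\ln V-2\alpha I$. Add the two inequalities and take the inner product with $U$. ∎

**Lemma 2.** *Let $W^0,\dots,W^m$ and $U^0,\dots,U^m$ be density matrices with $W^0=U^0=I/n$ and $W^j\succeq\alpha I/n$. Then*
$$\sum_{j=1}^m\langle U^j,\ln W^j-\ln W^{j-1}\rangle\le\ln\frac n\alpha\,\sum_{j=1}^m\|U^j-U^{j-1}\|_1 .$$

*Proof.* By summation by parts, the left side equals
$$\langle U^0,\ln W^m-\ln W^0\rangle+\sum_{j=1}^m\langle U^j-U^{j-1},\ln W^m-\ln W^{j-1}\rangle .$$
The first term is $\frac1n\mathrm{Tr}\ln(nW^m)$, which is at most zero by concavity of the logarithm. Every $\ln W^j$ lies between $-\ln(n/\alpha)I$ and $0$. So the difference of any two has operator norm at most $\ln(n/\alpha)$. ∎

It remains to bound the movement of one step. If $A$ and $W$ commute, $\|V-W\|_1=O(|\theta|a)$. In general the eigenvectors also rotate, and $a$ is replaced by
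$$\phi(a)=\int_0^1a^{(1+s)/2}\,ds .$$
The function $\phi$ is increasing. It satisfies $\phi(ca)\le c\,\phi(a)$ for $c\ge1$, and $a\le\phi(a)\le\sqrt a$ for $a\le1$. We also write
$$\kappa(\beta)=\beta\,\phi(1/\beta)=\frac{2(\sqrt\beta-1)}{\ln\beta}\in[1,\sqrt\beta].$$

**Lemma 3.** *Let $W\in\mathcal D_n$ be positive definite, $0\preceq A\preceq I$ and $a=\langle A,W\rangle$. Then*
$$\Big\|\int_0^1W^sAW^{1-s}\,ds\Big\|_1\le\phi(a).$$

*Proof.* For a unitary matrix $O$, let $f(z)=\mathrm{Tr}(OW^zAW^{1-z})$. This function is entire and bounded on the strip $0\le\mathrm{Re}\,z\le1/2$. Imaginary powers of $W$ are unitary, so on the line $\mathrm{Re}\,z=0$,
$$|f(z)|\le\|AW\|_1\le\|AW^{1/2}\|_F\|W^{1/2}\|_F=\sqrt{\mathrm{Tr}(A^2W)}\le\sqrt a .$$
On the line $\mathrm{Re}\,z=1/2$, we have $|f(z)|\le\|W^{1/2}AW^{1/2}\|_1=a$.

Hadamard's three-lines theorem now gives $|f(s)|\le(\sqrt a)^{1-2s}a^{2s}=a^{1/2+s}$ for $s\in[0,1/2]$. Maximizing over $O$ yields $\|W^sAW^{1-s}\|_1\le a^{1/2+s}$. Taking adjoints shows that this norm is the same at $s$ and at $1-s$. So the integral has norm at most $2\int_0^{1/2}a^{1/2+s}ds=\phi(a)$. ∎

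**Lemma 4.** *In the setting of Lemma 1, $\|W'-W\|_1\le4|\theta|\,\phi(a)+2\alpha$.*

*Proof.* Let $V_\lambda$ be the matrix $V$ of (1) with $\lambda$ in place of $\theta$, and let $a_\lambda=\langle A,V_\lambda\rangle$. The derivative formula for the matrix exponential gives
$$\frac{dV_\lambda}{d\lambda}=\int_0^1V_\lambda^sAV_\lambda^{1-s}\,ds-a_\lambda V_\lambda. \tag{2}$$
In an eigenbasis of $V_\lambda$, with eigenvalues $v_i$,
$$0\le\mathrm{Tr}(AV_\lambda^sAV_\lambda^{1-s})=\sum_{i,j}|A_{ij}|^2v_j^sv_i^{1-s}\le\sum_{i,j}|A_{ij}|^2\big(sv_j+(1-s)v_i\big)=\mathrm{Tr}(A^2V_\lambda)\le a_\lambda .$$
Also $0\le a_\lambda^2\le a_\lambda$, so (2) implies $|da_\lambda/d\lambda|\le a_\lambda$. Therefore $a_\lambda\le2a$ for $|\lambda|\le1/2$.

By Lemma 3, the trace norm of (2) is at most $\phi(a_\lambda)+a_\lambda\le2\phi(a_\lambda)\le4\phi(a)$. Integrating gives $\|V-W\|_1\le4|\theta|\phi(a)$. Finally, $\|W'-V\|_1\le2\alpha$. ∎

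**Proof of Theorem 1.** Consider a step $W\to W'$ made at time $t$, and put $U=U_t$. Let $w=1$ for a covering step and $w=\langle P,W\rangle>1+\epsilon$ for a packing step. Define the *credit* of the step as
$$g=\frac{\eta\epsilon w}{4\beta}\ge\frac{\epsilon^2}{16\beta}.$$
We claim that
$$\langle U,\ln W'-\ln W\rangle\ge g,\qquad \|W'-W\|_1\le\frac{20\kappa(\beta)}{\epsilon}\,g. \tag{3}$$

Note that $2\alpha=\eta\epsilon/(6\beta)$. For a covering step, the matrix $A=C/\beta$ satisfies
$$\langle A,W\rangle\le1/\beta,\qquad\langle A,U-W\rangle\ge\epsilon/\beta. \tag{4}$$
So the lower bound in Lemma 1 is at least $\frac{\eta\epsilon}{\beta}(1-\frac14-\frac16)\ge g$.

For a packing step, $\langle P,W-U\rangle\ge w-1\ge\frac{\epsilon}{1+\epsilon}w\ge\frac23\epsilon w$. So the lower bound in Lemma 1 is at least $\frac{\eta\epsilon w}{\beta}(\frac23-\frac14-\frac16)=g$.

In both cases $a\le w/\beta$, and Lemma 4 gives
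$$\|W'-W\|_1\le4\eta w\,\phi(1/\beta)+2\alpha\le\frac{5\kappa(\beta)\eta w}{\beta}=\frac{20\kappa(\beta)}{\epsilon}\,g .$$
This proves (3).

Since $\Lambda=\ln(n/\alpha)$, the quantity $\langle U_t,\ln W\rangle$ always lies in $[-\Lambda,0]$. By (3), there are at most $16\beta\Lambda/\epsilon^2$ steps at time $t$.

Now apply Lemma 2 to the sequence of all steps, with $U^j$ the offline matrix at the time of step $j$. By the triangle inequality, $\sum_j\|U^j-U^{j-1}\|_1\le\mathrm{OPT}$. So the total credit is at most $\Lambda\,\mathrm{OPT}$. The theorem follows from the second inequality in (3) and $\kappa(\beta)\le2\sqrt\beta/\ln\beta$. ∎

## 5 A Lower Bound

This section shows that Theorem 1 is tight, including the factor $\ln\beta$ in the denominator. All the constructions use real matrices.

**Theorem 2.** *Let $\beta\ge4$, $\epsilon\in(0,1/4]$ and $n\ge\beta\epsilon^{-4}$. On requests of width at most $\beta$, every randomized algorithm has competitive ratio at least*
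$$\frac{\sqrt\beta}{120\,\epsilon}\Big\lfloor\frac{\ln(n\epsilon^4)}{\ln\beta}\Big\rfloor .$$

**Corollary 2.** *If in addition $n\ge\beta\epsilon^{-8}$, the optimal ratio lies between $\frac1{480}$ and $80$ times $\frac{\sqrt\beta\,\ln n}{\epsilon\ln\beta}$.*

*Proof.* Here $n\epsilon^4\ge\sqrt{n\beta}\ge\beta$, so the floor is at least $\ln n/(4\ln\beta)$. Also $48\beta/\epsilon^2\le n$, so $\Lambda\le2\ln n$ in Theorem 1. ∎

We need two lemmas and a basic construction. The first lemma is a randomized form of the argument of [13].

**Lemma 5.** *Suppose that each $\sigma\in\{\pm1\}^L$ defines requests $K_1,\dots,K_L$ with a common point, where $K_t$ depends only on $t$ and $\sigma_t$. Suppose there are fixed matrices $M_t$ with $\|M_t\|\le1$ such that $\sigma_t\langle M_t,W\rangle\ge\delta$ for all $W\in K_t^\epsilon$. Then every competitive ratio is at least $L\delta/2$.*

*Proof.* Choose $\sigma$ uniformly at random. Since $\sigma_t$ is independent of $W_{t-1}$,
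$$\mathbb E\|W_t-W_{t-1}\|_1\ge\mathbb E\big[\sigma_t\langle M_t,W_t-W_{t-1}\rangle\big]\ge\delta .$$
So the block of $L$ requests costs the learner at least $L\delta$ in expectation. The offline sequence moves once, to the common point, and pays at most 2. Repeating the block with fresh signs makes the additive constant negligible. ∎

**Lemma 6.** *Let $q=\lfloor1/(12\epsilon^2)\rfloor$. There are a uniform probability space $\Omega$ with $|\Omega|\le\epsilon^{-4}$ and functions $s_1,\dots,s_q:\Omega\to\{\pm1\}$ with the following property. For each $\sigma\in\{\pm1\}^q$, some $f:\Omega\to[-1,1]$ satisfies $\mathbb E[fs_j]=2\epsilon\sigma_j$ for all $j$.*

*Proof.* By the BCH code construction [3], there are $q$ unbiased, four-wise independent signs $s_j$ on a uniform space of at most $8q^2\le\epsilon^{-4}$ points. For $b\in\mathbb R^q$, let $Z=\sum_jb_js_j$. Then $\mathbb EZ^2=\sum_jb_j^2$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Hölder's inequality gives
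$$\mathbb E|Z|\ge\Big(\frac13\sum_jb_j^2\Big)^{1/2}\ge\frac{\sum_j|b_j|}{\sqrt{3q}}\ge2\epsilon\sum_j|b_j| .$$
The left side is the support function of the compact convex set $\{(\mathbb E[fs_j])_j:|f|\le1\}$. The right side is the support function of the cube $[-2\epsilon,2\epsilon]^q$. Hence the set contains the cube. ∎

**Basic construction.** Let $e_0,\dots,e_d$ be the standard basis of $\mathbb R^{d+1}$. For $i\in[d]$, $s\in\{\pm1\}$ and $\xi\in\{\pm1\}^d$, define
$$Q_i^s=(e_0-s\sqrt d\,e_i)(e_0-s\sqrt d\,e_i)^\top,\qquad J_i=e_0e_i^\top+e_ie_0^\top,\qquad u(\xi)=\frac1{\sqrt2}\Big(e_0+\frac1{\sqrt d}\sum_{i=1}^d\xi_ie_i\Big).$$
The vector $u(\xi)$ has unit length, $\|J_i\|=1$, and $0\preceq Q_i^s\preceq(d+1)I$. Direct calculation gives
$$Q_i^s=e_0e_0^\top-s\sqrt d\,J_i+d\,e_ie_i^\top,\qquad u(\xi)^\top Q_i^s\,u(\xi)=1-s\xi_i. \tag{5}$$

Now take $k$ tensor factors of $\mathbb R^{d+1}$. For $m=(\ell,i)\in[k]\times[d]$, let $Q_m^s$ and $J_m$ act as $Q_i^s$ and $J_i$ on factor $\ell$, and as the identity on the other factors. For $\xi\in\{\pm1\}^{[k]\times[d]}$, let $\Psi(\xi)$ be the projector onto $\bigotimes_\ell u(\xi_{\ell,\cdot})$. Then
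$$Q_m^{-s}-Q_m^s=2s\sqrt d\,J_m,\qquad\langle Q_m^s,\Psi(\xi)\rangle=1-s\xi_m. \tag{6}$$

**Proof of Theorem 2.** Let $d=\lfloor\beta/2\rfloor-1\ge\beta/6$ and $k=\lfloor\ln(n\epsilon^4)/\ln\beta\rfloor$. We use block diagonal matrices with one copy of the tensor product for each $\omega\in\Omega$. Their dimension is at most $\epsilon^{-4}\beta^k\le n$, and we pad them with zeros. For $m\in[k]\times[d]$, $j\in[q]$ and $s\in\{\pm1\}$, set
$$G_{m,j}^s=\bigoplus_{\omega\in\Omega}Q_m^{\,s\cdot s_j(\omega)},\qquad M_{m,j}=\bigoplus_{\omega\in\Omega}s_j(\omega)J_m .$$
There is one request for each pair $(m,j)$. Writing $\sigma=\sigma_{m,j}$ for its sign, the request is
$$\langle G_{m,j}^{\sigma},W\rangle\le1-2\epsilon,\qquad\langle G_{m,j}^{-\sigma},W\rangle\ge1+2\epsilon. \tag{7}$$
After the right sides are scaled to one, the width is at most $2(d+1)\le\beta$. We check the two conditions of Lemma 5.

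*The requests have a common point.* For each $m$, Lemma 6 gives $f_m$ with $\mathbb E[f_ms_j]=2\epsilon\sigma_{m,j}$ for all $j$. Let $U_\omega$ be the expectation of $\Psi(\xi)$ when the $\xi_m$ are independent signs with means $f_m(\omega)$. Put $U=|\Omega|^{-1}\bigoplus_\omega U_\omega$, which is a density matrix. By (6),
$$\langle G_{m,j}^s,U\rangle=1-s\,\mathbb E[f_ms_j]=1-2\epsilon s\sigma_{m,j}.$$
So $U$ satisfies every constraint (7) with equality.

*The learner must follow the sign.* If $W$ satisfies (7) up to relative error $\epsilon$, then (6) gives
$$2\sqrt d\,\sigma\langle M_{m,j},W\rangle=\langle G_{m,j}^{-\sigma}-G_{m,j}^{\sigma},W\rangle\ge(1-\epsilon)(1+2\epsilon)-(1+\epsilon)(1-2\epsilon)=2\epsilon .$$

Lemma 5 therefore applies with $L=kdq$ and $\delta=\epsilon/\sqrt d$. Since $q\ge1/(24\epsilon^2)$, the ratio is at least $k\sqrt d/(48\epsilon)\ge k\sqrt\beta/(120\epsilon)$. ∎

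The requests (7) have large width on both sides. The next result shows that large packing width alone forces the square root.

**Proposition 1.** *Let $\epsilon\le1/2$, and let $d,k\ge1$ be integers with $(d+1)^k\le n$. On requests of covering width 2 and packing width $12(d+1)$, every randomized algorithm has ratio at least $k\sqrt d/16$. In particular, the ratio is at least $\sqrt{n-1}/16$ when the packing width is unbounded.*

*Proof.* Let $E_\ell$ act as $e_0e_0^\top$ on factor $\ell$. For each $m=(\ell,i)$, issue the request
$$\langle2E_\ell,W\rangle\ge1,\qquad\langle12\,Q_m^{\sigma_m},W\rangle\le1 .$$
The matrix $\Psi(\sigma)$ satisfies all of these, because $\langle E_\ell,\Psi(\sigma)\rangle=1/2$ and $\langle Q_m^{\sigma_m},\Psi(\sigma)\rangle=0$.

By (5), $\sigma_m\sqrt d\,J_m\succeq E_\ell-Q_m^{\sigma_m}$. So any $W$ that satisfies the request up to relative error $\epsilon$ has $\sigma_m\sqrt d\,\langle J_m,W\rangle\ge\frac14-\frac18$. Apply Lemma 5 with $L=kd$ and $\delta=1/(8\sqrt d)$. For the last claim, take $k=1$ and $d=n-1$. ∎

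Since $\langle Q_m^{\sigma_m},\Psi(\sigma)\rangle=0$, the constant 12 can be increased freely. So the $\Omega(\sqrt n)$ bound holds even if the learner may violate the packing constraints by any fixed factor.

## 6 Extension to Covering Constraints of Unbounded Width

We now bound only the packing width by $\beta\ge1$. If there are no packing constraints, we take $\beta=1$.

Width reduction is a classical device in offline packing and covering [17]. Here it must also be done with little movement. We keep $W$ fixed and repair violated covering constraints with a small buffer $B$. The buffer only grows in the semidefinite order, so its movement equals the increase of its trace. After $n$ repairs, the average of the repaired constraints has small width and can be passed to the update (1).

The buffer uses the function $h$ defined by
$$\frac1{h(z)}=\int_{1/(3n)}^{6}\frac{r^{-1/2}}{z+r}\,dr .$$

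> **Algorithm 2**
>
> Set $\Gamma=2\ln^2(18n)$, $\beta'=2\beta\Gamma$, $\tau=\epsilon/(2\beta)$, $\eta=\epsilon/4$ and $\alpha=\epsilon^2/(48\beta')$.
>
> A *reset* sets $B=I/n$, $S=0$ and $j=0$. At all times, $X$ denotes $(1-\tau\,\mathrm{Tr}B)W+\tau B$.
>
> Set $W=I/n$ and reset. For $t=1,\dots,T$:
>
> 1. While $X\notin K_t^{2\epsilon}$, choose a violated constraint.
>    - If it is $\langle P,X\rangle>1+2\epsilon$, set $W\leftarrow\mathrm{Step}(W,P/\beta',-\eta)$ and reset.
>    - If it is $\langle C,X\rangle<1-2\epsilon$, let $D=\tau C/(1-\langle C,W\rangle)$. Set $B\leftarrow B+\frac1nh(B)Dh(B)$, $S\leftarrow S+\frac1nD$ and $j\leftarrow j+1$. If now $j=n$, set $W\leftarrow\mathrm{Step}(W,S/\Gamma,\eta)$ and reset.
> 2. Output $X_t=X$.

**Theorem 3.** *Let $\epsilon\in(0,1/4]$ and $\Lambda'=\ln(48n\beta'/\epsilon^2)$. On requests of packing width at most $\beta$ and arbitrary covering width, Algorithm 2 outputs $X_t\in K_t^{2\epsilon}$, and*
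$$\mathrm{ALG}\le\frac{20\sqrt{\beta'}+128\,\Gamma}{\epsilon}\,(\Lambda'+1)\,\mathrm{OPT}+\epsilon .$$
*Its competitive ratio is therefore $O\big(\epsilon^{-1}(\sqrt\beta+\log n)\,\log n\,\log(n\beta/\epsilon)\big)$.*

The main tool is the following property of the buffer.

**Lemma 7.** *Let $B_0=I/n$. For $j=1,\dots,m$ with $m\le n$, let $D_j\succeq0$ satisfy $\langle D_j,B_{j-1}\rangle\le1$, and let $B_j=B_{j-1}+\frac1nh(B_{j-1})D_jh(B_{j-1})$. Then*
$$B_j\succeq B_{j-1},\qquad\mathrm{Tr}(B_j-B_{j-1})\le\frac1n,\qquad\frac1n\sum_{j=1}^mD_j\preceq\Gamma I .$$

*Proof.* For $z\in[1/n,2]$, the range of integration in the definition of $h$ contains $[z/3,3z]$. Hence
$$\frac1{h(z)}\ge\frac2{\sqrt z}\Big(\arctan\sqrt3-\arctan\frac1{\sqrt3}\Big)=\frac{\pi}{3\sqrt z},$$
and so $h(z)^2\le z$.

Fix $j$, and write $B=B_{j-1}$, $H=h(B)$ and $\Delta=\frac1nHD_jH\succeq0$. By induction, $B\succeq I/n$ and $\mathrm{Tr}B\le2$, so $H^2\preceq B$. It follows that $\mathrm{Tr}\Delta=\frac1n\langle D_j,H^2\rangle\le\frac1n$. This proves the first two claims.

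For the third, note that $\frac1n\mathrm{Tr}D_j\le\langle D_j,B\rangle\le1$. So $D_j\preceq nI$ and $\Delta\preceq H^2\preceq B$. For $r>0$, let $R_r=(B+rI)^{-1}$ and $N_r=R_r^{1/2}\Delta R_r^{1/2}$. Then $0\preceq N_r\preceq I$, which gives
$$R_r-(B+\Delta+rI)^{-1}=R_r^{1/2}\big(I-(I+N_r)^{-1}\big)R_r^{1/2}\succeq\tfrac12R_r\Delta R_r\succeq0 .$$
The left side integrates over $r\in(0,\infty)$ to $\ln B_j-\ln B_{j-1}$. Therefore
$$\ln B_j-\ln B_{j-1}\succeq\frac12\int_{1/(3n)}^6R_r\Delta R_r\,dr. \tag{8}$$

By definition, $H^{-1}=\int_{1/(3n)}^6r^{-1/2}R_r\,dr$. For any vector $x$, the Cauchy–Schwarz inequality gives
$$\frac1nx^*D_jx=\|\Delta^{1/2}H^{-1}x\|_2^2\le\Big(\int_{1/(3n)}^6\frac{dr}r\Big)\int_{1/(3n)}^6\|\Delta^{1/2}R_rx\|_2^2\,dr .$$
The first integral equals $\ln(18n)$. Combining this with (8),
$$\frac1nD_j\preceq2\ln(18n)\,(\ln B_j-\ln B_{j-1}).$$
Sum over $j$, and use $\ln B_m-\ln B_0=\ln(nB_m)\preceq\ln(2n)I$. ∎

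**Proof of Theorem 3.** We call an update of $W$ a *main step*. An *epoch* runs from one reset to the next, and it may span several requests. The matrix $W$ is constant in an epoch until the main step that ends it.

*Step 1: the updates are valid.* Suppose $1\le\mathrm{Tr}B\le2$, which holds after a reset. Since $2\tau\le\epsilon$, we have $X\in\mathcal D_n$. If $\langle C,X\rangle<1-2\epsilon$, then
$$(1-\epsilon)\langle C,W\rangle+\tau\langle C,B\rangle<1-2\epsilon .$$
This implies $\langle C,W\rangle<1$, and then $1-\langle C,W\rangle>\epsilon+\tau\langle C,B\rangle$. So the matrix $D$ is positive semidefinite and satisfies
$$\langle D,B\rangle\le1,\qquad\langle D,W\rangle\le\frac\tau\epsilon,\qquad\langle D,U_t-W\rangle\ge\tau. \tag{9}$$
By induction and Lemma 7, $\mathrm{Tr}B\le2$ and $0\preceq S\preceq\Gamma I$ hold throughout.

*Step 2: every main step earns credit.* We define credits as in the proof of Theorem 1, with $\beta'$ in place of $\beta$.

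If $\langle P,X\rangle>1+2\epsilon$, then $\langle P,W\rangle\ge\langle P,X\rangle-2\tau\beta>1+\epsilon$. So a packing step is a step of Algorithm 1 for width $\beta'$, and (3) holds for it.

Now consider a main step with $A=S/\Gamma$. Let $D_1,\dots,D_n$ be the matrices added during the epoch, and let $U^{(i)}$ be the offline matrix at the time when $D_i$ was added. Put $U=U^{(n)}$ and $\mu=\sum_{i=2}^n\|U^{(i)}-U^{(i-1)}\|_1$. Then
$$\langle S,U-W\rangle=\frac1n\sum_{i=1}^n\langle D_i,U^{(i)}-W\rangle+\sum_{i=2}^n\Big\langle\frac1n\sum_{l<i}D_l,\ U^{(i)}-U^{(i-1)}\Big\rangle\ge\tau-\Gamma\mu ,$$
by (9) and Lemma 7. Since $\tau/\Gamma=\epsilon/\beta'$, this bound and (9) give
$$\langle A,W\rangle\le1/\beta',\qquad\langle A,U-W\rangle\ge\epsilon/\beta'-\mu .$$
This is (4) for width $\beta'$, apart from the term $\mu$. So the second inequality of (3) holds, and the first holds with $g-\eta\mu$ in place of $g$.

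After the first main step at time $t$, all further epochs that end at time $t$ have $\mu=0$. As in Theorem 1, their number is finite, so the loop terminates.

The quantities $\mu$ of different epochs count disjoint parts of the offline movement, so they sum to at most $\mathrm{OPT}$. By Lemma 2, the total credit is at most $(\Lambda'+1)\mathrm{OPT}$.

*Step 3: the credit pays for the movement.* A buffer increment $\Delta$ changes $X$ by $\tau(\Delta-(\mathrm{Tr}\Delta)W)$, whose trace norm is at most $2\tau/n$. So the increments of one epoch cost at most $2\tau$.

We have $\|X-W\|_1\le2\tau\,\mathrm{Tr}B$. This is at most $4\tau$ before a main step and at most $2\tau$ after the reset. A complete epoch whose main step $W\to W'$ has credit $g$ therefore costs at most
$$\|W'-W\|_1+8\tau\le\frac{20\kappa(\beta')+128\,\Gamma}{\epsilon}\,g .$$
Here we used $g\ge\epsilon^2/(16\beta')=\epsilon\tau/(16\Gamma)$. The last, incomplete epoch costs at most $2\tau\le\epsilon$. Summing over the epochs and using $\kappa(\beta')\le\sqrt{\beta'}$ completes the proof. ∎

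For covering programs, the normalization of the trace can also be removed. Let each $\mathcal C_t$ be a nonempty finite family of nonzero positive semidefinite matrices, and consider
$$R_t=\min\{\mathrm{Tr}\,Y:\ Y\succeq0,\ \langle C,Y\rangle\ge1\ \ \forall C\in\mathcal C_t\}.$$

**Corollary 3.** *For $\epsilon\in(0,1/4]$, one can maintain feasible solutions $Y_t$ with $\mathrm{Tr}\,Y_t=R_t/(1-2\epsilon)$ such that, for every sequence of optimal solutions $Y_t^\star$,*
$$\sum_t\|Y_t-Y_{t-1}\|_1\le O\big(\epsilon^{-1}\log^3(n/\epsilon)\big)\sum_t\|Y_t^\star-Y_{t-1}^\star\|_1,$$
*where $Y_0=Y_0^\star=0$.*

*Proof.* Divide time into runs. A run starts with the current optimal value $R$ and lasts while $R_t\in[R/2,2R]$. In each run, start Algorithm 2 afresh with $\beta=1$ on the covering matrices $R_tC$, and output $Y_t=R_tX_t/(1-2\epsilon)$. This matrix is feasible and has the stated trace.

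Let $\rho$ be the ratio in Theorem 3, and let $\delta_t=\|Y_t^\star-Y_{t-1}^\star\|_1\ge|R_t-R_{t-1}|$. The matrices $Y_t^\star/R_t$ are feasible for the normalized requests. For consecutive times in one run,
$$\Big\|\frac{Y_t^\star}{R_t}-\frac{Y_{t-1}^\star}{R_{t-1}}\Big\|_1\le\frac{4\delta_t}{R},\qquad\|R_tX_t-R_{t-1}X_{t-1}\|_1\le2R\|X_t-X_{t-1}\|_1+\delta_t .$$
The first normalized offline move, from $I/n$, costs at most 2. So a run costs $O(\rho)\big(R+\sum_{t\in\text{run}}\delta_t\big)$, even if we charge it for moving from $0$ at its start and back to $0$ at its end.

The value $R$ of a run is at most twice its distance from the value of the previous run, which we take to be $0$ for the first run. Hence these values sum to at most $2\sum_t\delta_t$. ∎

## 7 Relation with Previous Results

The table compares the ratios, for $n$ at least a fixed polynomial in $\beta/\epsilon$.

| Requests | Lower bound | Upper bound |
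|---|---|---|
| Diagonal, any width | | $O(\epsilon^{-1}\log n)$ [5] |
| Any width | $\Omega(\sqrt n)$ | $n^2$ [18] |
| Width $\beta\ge4$ | $\Omega\big(\frac{\sqrt\beta\log n}{\epsilon\log\beta}\big)$ | $O\big(\frac{\sqrt\beta\log n}{\epsilon\log\beta}\big)$ |
| Packing width $\beta\ge4$, any covering width | $\Omega\big(\frac{\sqrt\beta\log n}{\epsilon\log\beta}\big)$ | $O\big(\frac{(\sqrt\beta+\log n)\log^2n}{\epsilon}\big)$ |
| Covering only, any width | $\Omega(\epsilon^{-1}\log n)$ | $O(\epsilon^{-1}\log^3n)$ |

The last lower bound is Theorem 2 with $\beta=4$. On $\mathcal D_n$, a packing constraint with $P\preceq4I$ is the covering constraint given by $(4I-P)/3$, and the relative error changes by a factor of three.

The update (1) and the arguments of Lemmas 1 and 2 are known. Combined with the quantum Pinsker inequality, they would give Theorem 1 without the factor $1/\ln\beta$. Lemma 3 gains that factor, and the tensor construction of Section 5 shows that nothing more can be gained. The algorithm of [5] avoids the width by shifting each coordinate according to its coefficient in the current covering constraint. For matrices we use the buffer of Lemma 7 instead. Proposition 1 shows that no such device exists for packing constraints.

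## 8 Conclusion

We determined, up to an absolute constant, the competitive ratio for tracking density matrices under packing and covering constraints of width $\beta$, for all $\beta\ge4$, $\epsilon\le1/4$ and $n\ge\beta\epsilon^{-8}$. In contrast to the diagonal case, the ratio grows polynomially with the packing width. The covering width affects it only through logarithmic factors.

Two gaps remain. For covering constraints alone, our bounds differ by a factor of $\log^2n$. For unbounded packing width, the ratio is polynomial in $n$, but we have only placed it between $\sqrt n$ and $n^2$.
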